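# On the number of iterations in boosted kernel regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the exact order of the worst-case risk of the boosted Nadaraya–Watson smoother, as a function of the sample size $n$ and the number $B$ of iterations, when kernel and bandwidth are chosen optimally. The covariates are drawn on the $d$-dimensional torus from a density of Hölder smoothness $\alpha\ge0$, and the regression function has smoothness $s>\alpha+1$. The minimax rate can be reached if and only if $B$ is at least of order $n^{(s-\alpha-1)/(2s+d)}$, multiplied by $\log n$ when $\alpha=0$. The lower bound holds for every nonnegative positive definite kernel. It is attained by the normal kernel when $\alpha=0$ and by Matérn kernels when $\alpha>0$, and neither is optimal in the other case. Thus the gain from boosting is only polynomial in $B$, although on a fixed sample the bias decays exponentially. Stable choices of the step sizes reduce the number of iterations to its square root, and no further.

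*Key words:* Acceleration; Design Bias; Iteration Complexity; Minimax Rate; Optimal Kernel; Twicing.

## 1 Introduction

### 1.1 Objectives and motivation

Boosting is meant to turn a weak learner into a strong one, and a basic question is how many rounds this takes. The Nadaraya–Watson (N-W) smoother is weak in a precise sense. Its bias depends on the design density (Fan, 1992), so it cannot profit from a smooth regression function unless the design is smooth too.

Di Marzio and Taylor (2008) applied $L_2$ boosting to this smoother and called the result $L_2$BoostNW. They proved that, for positive definite kernels, the bias on a given sample tends to zero exponentially fast. They also found by simulation that boosting repairs the poor N-W fit of a straight line under a non-uniform design. The best fits in that example took 70 or more iterations, against at most 8 in the three companion examples with uniform design. Park, Lee and Ha (2009) then proved that a fixed number of iterations gives the minimax rate for smoothness $s$, provided that the design density has smoothness $s-1$.

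These results do not say how fast boosting removes the bias caused by a rougher design. The exponential rate is governed by the smallest eigenvalue of the smoothing matrix and is not uniform in $n$. Nor do they say whether a better kernel would remove this bias faster.

We answer both questions up to constant factors. For example, suppose that $s\ge1$ and that the design density is only known to lie between two positive constants. Then the smallest worst-case risk that any kernel and bandwidth can deliver in $B$ iterations has order

$$
n^{-2s/(2s+d)}+\Big\{n\Big(\frac{B}{\log 2B}\Big)^{d}\Big\}^{-2/(2+d)} .
$$

The first term is the minimax rate (Stone, 1982). Until it is reached, $B$ iterations are worth as much as giving the plain N-W smoother $(B/\log 2B)^d$ times more data.

Section 2 states the result for general design smoothness and step sizes. Section 3 deduces the number of iterations needed and discusses earlier work. Section 4 describes the limits of the theory. All proofs are in the Appendix.

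### 1.2 $L_2$ boosting

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$, with Lebesgue measure normalized to mass one. The torus has no boundary, so it isolates the effect of the design. We observe

$$
Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n .
$$

The $X_i$ are i.i.d. with density $f$. The errors are i.i.d., independent of the $X_i$, with mean zero and variance $\sigma^2>0$.

**Algorithm: $L_2$BoostNW with step sizes $\nu_1,\dots,\nu_B>0$**

1. (*Initialization*) Choose a kernel $K$ and set $\widehat m_0:=0$.
2. (*Iteration*) For $b=1,\dots,B$, set
$$
\widehat m_b(x):=\widehat m_{b-1}(x)+\nu_b\,\frac{\sum_iK(x-X_i)\{Y_i-\widehat m_{b-1}(X_i)\}}{\sum_iK(x-X_i)} .
$$

Unit steps give the algorithm of Di Marzio and Taylor, except that our $B$ also counts the initial fit. Let $P_n$ be the N-W smoothing matrix, and put

$$
p(t):=\prod_{b=1}^B(1-\nu_bt),\qquad \beta:=\sum_{b=1}^B\nu_b .
$$

The vector of fitted values is $(I-p(P_n))Y$.

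## 2 The risk of $L_2$BoostNW

### 2.1 Kernels, designs and step sizes

Let $\mathcal K$ be the class of continuous, even, nonnegative functions $K$ on $\mathbb T$ with integral one and Fourier coefficients $k_\xi\ge0$, $\xi\in\mathbb Z^d$. The last condition is the positive definiteness required by Di Marzio and Taylor. The bandwidth is absorbed into $K$, whose shape may change arbitrarily with $n$ and $B$. Two members of $\mathcal K$ are the wrapped normal and Matérn kernels,

$$
k_\xi=e^{-h^2|\xi|^2/2}\qquad\text{and}\qquad k_\xi=(1+h^2|\xi|^2)^{-r},\quad r\in\mathbb N,\ 2r>d .
$$

For $\gamma>0$, let $C^\gamma$ be the space of functions whose derivatives of order $\lceil\gamma\rceil-1$ are Hölder continuous with exponent $\gamma-\lceil\gamma\rceil+1$. Let $C^0$ be the continuous functions with the supremum norm. Fix $L>1$, $s\ge1$ and $0\le\alpha\le s-1$, and define

$$
\mathcal M_s:=\{m:\|m\|_{C^s}\le L\},\qquad
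\mathcal F_\alpha:=\{\text{densities } f:\ f\ge1/L,\ \|f\|_{C^\alpha}\le L\}.
$$

Our criterion is the worst expected value of the averaged mean squared error studied by Di Marzio and Taylor:

$$
R:=\sup_{m\in\mathcal M_s,\ f\in\mathcal F_\alpha}\ \mathrm E\,\frac1n\sum_{i=1}^n\{\widehat m_B(X_i)-m(X_i)\}^2 .
$$

Put $a:=\alpha+1$ and $j:=\lceil a/2\rceil$. We use two conditions on the steps.

* **(S)** *Stability:* $\beta\ge1$, and $|p(t)|\le1/2$ for $1/\beta\le t\le1$.
* **(Q)** *Qualification:* $|p(t)|\le C_0(1-t)^j(1+\beta t)^{-2}$ for $0\le t\le1$.

All steps in $(0,1]$ with $\beta\ge1$ satisfy (S). Unit steps have $\beta=B$, and they satisfy (Q) with $C_0=4e^j$ once $B\ge j$.

Constants $c,C>0$, the relation $\asymp$ and the phrase "$n$ large" may depend on $d,s,\alpha,L,\sigma$, and on $C_0$ and $r$ where these occur. They depend in no other way on the kernel or the steps.

### 2.2 Properties of $L_2$BoostNW

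Let $\ell(x):=\log 2x$ if $\alpha=0$, and $\ell(x):=1$ if $\alpha>0$. Define

$$
\rho_n(\beta):=n^{-\frac{2s}{2s+d}}+n^{-\frac{2a}{2a+d}}\Big(\frac{\ell(\beta)}{\beta}\Big)^{\frac{2d}{2a+d}} .
$$

**Theorem 1** *For $n$ large, every $K\in\mathcal K$ and all steps satisfying* (S),

$$
R\ge c\,\rho_n(\beta).
$$

**Theorem 2** *Let the steps satisfy* (S) *and* (Q), *and put*

$$
\omega:=\max\Big\{n^{1/(2s+d)},\ \big(n\,\ell(\beta)^2/\beta^2\big)^{1/(2a+d)}\Big\}.
$$

*Then $R\le C\rho_n(\beta)$ for $n$ large in each of the following cases:*

1. *$\alpha=0$, and $K$ is normal with $h=\sqrt{\log6\beta}/\omega$;*
2. *$\alpha>0$, and $K$ is Matérn with $h=(6\beta)^{1/(2r)}/\omega$, where $2r>d$ and $(1-\frac{s}{2r})\min(a,2)\ge1$.*

In particular, the original algorithm satisfies

$$
\inf_{K\in\mathcal K}R\asymp\rho_n(B)\qquad\text{uniformly in } B\ge j .
$$

The second term of $\rho_n$ arises already when $m$ is a sine or cosine of one coordinate and $f$ is the uniform density plus at most two small sinusoids.

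A formal calculation, not used in the proofs, explains the factor $1/B$. On the real line, take $m(x)=x$ and $f(x)=1+\tau\cos\xi x$, and let $k$ be the Fourier transform of the kernel. To first order in $\tau$, the bias has amplitude

$$
\tau\,|k'(\xi)|\,\{1-k(\xi)\}^{B-1}=\frac{\tau}{B}\,\Big|\frac{d}{d\xi}\{1-k(\xi)\}^B\Big| .
$$

If the variance is to be of order $\omega/n$, then $(1-k)^B$ must rise from 0 to $1/2$ over frequencies of order $\omega$. Some frequency therefore produces a bias of order at least $\tau/(B\omega)$, whatever the kernel.

The logarithm is a second-order effect. Since $k$ falls from 1 to about $1/B$, its logarithmic derivative is somewhere of order at least $(\log B)/\omega$. The iteration corrects for a ripple in $f$ at that frequency, but a second ripple carries part of the correction beyond the cut-off. When $\alpha>0$, the product of the two amplitudes is too small to matter.

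## 3 The number of boosting steps

### 3.1 Reaching the minimax rate

Fix a sufficiently large constant $C_1$, on which the other constants may now depend. Call the estimator *rate optimal* if $R\le C_1n^{-2s/(2s+d)}$.

**Corollary 1** *Let $\alpha<s-1$. With unit steps, the least $B$ for which some $K\in\mathcal K$ is rate optimal has order*

$$
B_n:=\begin{cases} n^{(s-1)/(2s+d)}\log n, & \alpha=0,\\[2pt] n^{(s-1-\alpha)/(2s+d)}, & \alpha>0.\end{cases}
$$

*If all steps satisfying* (S) *are allowed, it has order $\sqrt{B_n}$.*

For a twice differentiable curve with $d=1$ and $\alpha=0$, the two orders are $n^{1/5}\log n$ and $n^{1/10}\sqrt{\log n}$.

In ordinary smoothing, the choice among standard kernels affects only constants. In boosting it changes the order of the number of iterations.

**Theorem 3** *Let $\alpha<s-1$, let* (S) *hold, and let the estimator be rate optimal, with $n$ large and any bandwidth.*

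1. *If $\alpha>0$ and $K$ is normal, then $\beta\ge c\,B_n\log n$.*
2. *If $\alpha=0$ and $K$ is Matérn with $2r\ge s$, then $\beta^{1-1/(2r)}\ge c\,n^{(s-1)/(2s+d)}$.*

### 3.2 Links to previous work

The closest result is Theorem 3 of Park, Lee and Ha (2009), which treats $\alpha=s-1$ at interior points in one dimension. Theorem 2 contains its analogue on the torus. Corollary 1 shows that their condition on the design is the exact threshold there. If it is weakened by any amount, the number of iterations must grow as a power of $n$, for every kernel. We know of no published lower bound of this kind.

Bühlmann and Yu (2003) and Cornillon, Hengartner and Matzner-Løber (2014) give rates for boosted splines. The latter also show that positive definiteness is essentially necessary for the kernel iteration to converge. Eberts and Steinwart (2013) and Lin and Reimherr (2025) obtain nearly optimal or optimal rates for regularization in Gaussian reproducing kernel spaces. Those estimators do not divide by a density estimate, and that division is the source of our lower bound.

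Several of our tools are borrowed. The comparison of sample and population operators through an effective dimension follows Caponnetto and De Vito (2007). Square-root acceleration by polynomial filters, and the use of Markov's inequality to limit it, are classical in inverse problems (Brakhage, 1987; Engl, Hanke and Neubauer, 1996).

## 4 Discussion

### 4.1 Scope and possible generalizations

The theorems concern periodic covariates and the error at the design points. Boundary effects are not treated. The kernel and the steps may depend on $n$ and on the classes $\mathcal M_s$ and $\mathcal F_\alpha$, but not on the sample, so Theorem 1 does not cover cross-validation. The same kernel is used in every iteration, as in $L_2$BoostNW. Schemes that change the bandwidth between iterations, such as Laplacian pyramids (Leeb, 2019), are outside the theorem.

### 4.2 Conclusions

Boosting frees the N-W smoother from its dependence on the design, at a cost that we have determined up to constants. Each derivative that the design density lacks, relative to $s-1$, multiplies the necessary number of iterations by $n^{1/(2s+d)}$. A further factor $\log n$ is needed when the density has no smoothness at all. No kernel in $\mathcal K$ avoids this cost.

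## Appendix

We write $e_\xi(x):=e^{i\xi\cdot x}$, and $[\phi]_\xi$ for a Fourier coefficient. Let $\mu_n$ be the empirical measure of the design. The norms of $L^2(\mathbb T)$ and $L^2(\mu_n)$ are $\|\cdot\|$ and $\|\cdot\|_n$, and the Frobenius norm is $\|\cdot\|_F$. Put

$$
\lambda:=\frac1{6\beta},\qquad f_K:=K*f,\qquad f_n:=K*\mu_n,\qquad P\phi:=\frac{K*(f\phi)}{f_K},
$$

$$
G:=\lambda(P+\lambda)^{-1},\qquad G_n:=\lambda(P_n+\lambda)^{-1},
$$

$$
N:=\sum_\xi\min(1,k_\xi/\lambda),\qquad N_2:=\sum_\xi\min(1,k_\xi/\lambda)^2,\qquad V:=\frac{N_2}n+\frac{N^2}{n^2}.
$$

Note that $K(0)=\sum k_\xi\le N$ and $1\le\|K\|^2\le N_2$. Let $H$ be the reproducing kernel space with $\|g\|_H^2=\sum|[g]_\xi|^2/k_\xi$.

The Markov operator $P$ is self-adjoint and positive semidefinite in $L^2(ff_K)$, so its spectrum lies in $[0,1]$. The same holds for $P_n$ in $L^2(f_n\mu_n)$. Since $f$ and $f_K$ take values in $[1/L,L]$, we have $\|F(P)\|\le L^2\sup_{[0,1]}|F|$. We denote by $\Pi$ the spectral projection of $P$ on $[0,\lambda]$.

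For $0\le t\le1/\beta$ we have $1-\beta t\le p(t)\le e^{-\beta t}$. Hence (S) gives

$$
|p(t)|\le1\ \text{ and }\ 1-p(t)\asymp\min(1,t/\lambda)\ \text{ on }[0,1],\qquad p\ge\tfrac12\ \text{ on }[0,3\lambda].\tag{1}
$$

Given the design, the risk equals

$$
\|p(P_n)m\|_n^2+\sigma^2n^{-1}\|I-p(P_n)\|_F^2 .\tag{2}
$$

Lemmas 1–4 replace $P_n$ by $P$. Lemma 5 is the core of the lower bound. Throughout, $n$ is large.

**Lemma 1** *Each of the following holds with probability at least $1-n^{-3}$, even conditionally on any one design point.*

(a) *If $K(0)\le n/\log^2n$, then $1/(2L)\le f_n(X_i)\le2L$ for all $i$.*

(b) *If $N\le n/\log^2n$, then for all $g\in H$,*
$$
\Big|\,\|g\|_n^2-\int|g|^2f\,\Big|\le\frac1{2L}\big(\|g\|^2+\lambda\|g\|_H^2\big).
$$

*Part* (b) *holds for any even summable sequence $k_\xi\ge0$.*

*Proof:* (a) Condition also on $X_i$. Apart from at most two terms bounded by $K(0)$, the sum $nf_n(X_i)$ has independent terms in $[0,K(0)]$, with mean $f_K(X_i)$ and variance at most $LK(0)$. By Bernstein's inequality the failure probability is at most $2e^{-c\log^2n}$. Now sum over $i$.

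(b) We use the following inequality of Hsu, Kakade and Zhang (2012). Let $Z_1,\dots,Z_n$ be i.i.d. centred symmetric matrices with $\|Z_1\|\le b$, $\|\mathrm EZ_1^2\|\le v$ and $\operatorname{tr}\mathrm EZ_1^2\le v\kappa$. Then the largest eigenvalue of their mean exceeds $\sqrt{2vt/n}+bt/(3n)$ with probability at most $\kappa t/(e^t-t-1)$. This bound does not involve the dimension, so it extends to separable Hilbert spaces by monotone limits.

It suffices to treat real $g$. Give $H$ the squared norm $\|g\|^2+\lambda\|g\|_H^2$. Evaluation at $x$ is represented by a vector $\varphi_x$ of squared norm $\sum k_\xi/(k_\xi+\lambda)\le N$, and $\Sigma:=\mathrm E\,\varphi_X\otimes\varphi_X$ has norm at most $L$. Apply the inequality to $\pm(\varphi_{X_i}\otimes\varphi_{X_i}-\Sigma)$ for the $n-1$ free points, with $b=n/\log^2n$, $v=Lb$, $\kappa=n$ and $t=6\log n$. The deviation is $o(1)$, and the conditioned point adds at most $b/n$. □

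When $N\le n/\log^2n$, let $\mathcal A$ be the event that (a) and (b) both hold. On $\mathcal A$, the norms of $L^2(f_n\mu_n)$ and $L^2(\mu_n)$ are equivalent.

**Lemma 2** *Assume* (S).

(i) *Either $R\ge c/\log^4n$, or else $N\le n/\log^2n$ and $V\le CR$.*

(ii) *If $N\le n/\log^2n$, then $\|I-p(P_n)\|_F^2\le CN$ on $\mathcal A$.*

*Proof:* Let $t_1\ge\dots\ge t_n$ be the eigenvalues of $P_n$. Under (a), they are within a factor $2L$ of the ordered eigenvalues of $\mathbf K:=(K(X_i-X_{i'})/n)_{i,i'}$.

(i) Take $f=1$. By (1), (2) and Schur's inequality,

$$
R\ge\frac cn\,\mathrm E\sum_i\min(1,t_i/\lambda)^2\ge c\Big(\frac{\mathrm E\operatorname{tr}P_n}n\Big)^2 .\tag{3}
$$

Jensen's inequality gives $\mathrm E\operatorname{tr}P_n/n\ge K(0)/(K(0)+n)$. So the first alternative holds unless $K(0)\le n/\log^2n$, which we now assume.

Put $\vartheta:=\min\{1,n/(N\log^2n)\}$, and let $\mathbf K'$ be the matrix built from the coefficients $\vartheta\min(k_\xi,\lambda)$. Then $0\preceq\mathbf K'\preceq\mathbf K$. Part (b) for these coefficients gives $\|\mathbf K'\|\le2\lambda$. Thus, with probability at least $1-2n^{-3}$, the sum in (3) is at least $c\lambda^{-2}\|\mathbf K'\|_F^2$. We always have $\lambda^{-2}\|\mathbf K'\|_F^2\le n^2$, and

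$$
\lambda^{-2}\,\mathrm E\|\mathbf K'\|_F^2=(\vartheta N)^2/n+(1-1/n)\vartheta^2N_2\ge1/2 .
$$

The exceptional event is therefore negligible. We obtain $R\ge c/\log^4n$ if $\vartheta<1$, and $R\ge cV$ if $\vartheta=1$.

(ii) On $\mathcal A$, the squared norm is at most $C\sum_i\min(1,t_i/\lambda)$. The matrix $\mathbf K$ is a sum of two positive semidefinite matrices, one of rank at most $\#\{\xi:k_\xi\ge\lambda\}$ and one of trace $\sum_{k_\xi<\lambda}k_\xi$. Weyl's inequalities give the bound $CN$. □

**Lemma 3** *If $N\le n/\log^2n$, then for every nonrandom $\phi\in L^2(\mathbb T)$,*

$$
\mathrm E\,1_{\mathcal A}\big(\|P_n\phi-P\phi\|_n^2+\|G_n\phi-G\phi\|_n^2\big)\le CV\|\phi\|^2 .
$$

*Proof:* With $Z:=\mu_n-f\,dx$, we have

$$
f_n\,(P_n\phi-P\phi)=K*(\phi Z)-(P\phi)(K*Z).\tag{4}
$$

For a continuous real function $J$, separating the term of $X_i$ from the independent centred terms gives

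$$
\mathrm E\big(|J*(\phi Z)(X_i)|^2\,\big|\,X_i\big)\le\frac{2J(0)^2}{n^2}|\phi(X_i)|^2+\frac Cn\,(J^2*|\phi|^2)(X_i).\tag{5}
$$

Apply (5) with $J=K$, first to $\phi$ and then to the constant 1. Together with (4), this proves the bound for $P_n$.

Next let $g:=G\phi$, so that $Pg=\lambda(\phi-g)$. Let $F$ be the part of the Fourier series of $gZ$ on $\{k_\xi\ge\lambda\}$, and let $J$ have coefficients $(k_\xi/\lambda)1\{k_\xi<\lambda\}$. Since $(P_n+\lambda)(G_n\phi-g)=Pg-P_ng$, identity (4) yields

$$
G\phi-G_n\phi=(P_n+\lambda)^{-1}f_n^{-1}\big\{K*F+\lambda J*(gZ)-\lambda(\phi-g)(K*Z)\big\}.
$$

On $\mathcal A$ the resolvent has norm at most $C/\lambda$, so (5) controls the last two terms. Also $\mathrm E\|F\|^2\le CN_2\|g\|^2/n$. It remains to show that $x:=(P_n+\lambda)^{-1}f_n^{-1}(K*F)$ satisfies $\|x\|_n\le C\|F\|$ on $\mathcal A$.

The function $w:=K*F-K*(x\mu_n)$ lies in $H$ and equals $\lambda f_nx$ on the sample. The reproducing property gives $\|w\|_H^2=\langle F,w\rangle-\langle x,w\rangle_n$. Using (a) and then (b),

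$$
\lambda\|w\|_H^2+\frac{\|w\|_n^2}{2L}\le\lambda\|F\|\,\|w\|\le C\lambda\|F\|\big(\|w\|_n^2+\lambda\|w\|_H^2\big)^{1/2}.
$$

Hence $\|w\|_n\le C\lambda\|F\|$, as required. □

**Lemma 4** *Assume* (S) *and $N\le n/\log^2n$.*

(i) *For all $m\in\mathcal M_s$ and $f\in\mathcal F_\alpha$, $\ \|\Pi m\|^2\le C(R+V)$.*

(ii) *Under* (Q), $\ R\le C\sup_{m,f}\|(I-P)^jG^2m\|^2+CN/n$.

*Proof:* (i) Fix a smooth compactly supported $\chi:\mathbb R\to[0,1]$ that equals 1 on $[1/2,1]$ and 0 on $(-\infty,1/4]$. Then $\|\Pi m\|\le C\|\chi(G)m\|$. By (1), we also have $\|\chi(G_n)m\|_n\le C\|p(P_n)m\|_n$ on $\mathcal A$. On the sample,

$$
e^{itG}m-e^{itG_n}m=i\int_0^te^{i(t-u)G_n}(G-G_n)e^{iuG}m\,du .
$$

The exponentials are uniformly bounded on $\mathcal A$, and $e^{iuG}m$ is nonrandom. By Lemma 3 and Minkowski's inequality, this difference has root mean square norm at most $C|t|\sqrt V$ on $\mathcal A$. Integrating against the Fourier transform of $\chi$ gives

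$$
\mathrm E\,1_{\mathcal A}\|\chi(G)m\|_n^2\le C(R+V).
$$

Since $\Pr(\mathcal A\mid X_i)\ge1/2$, the left side is at least $c\|\chi(G)m\|^2$.

(ii) On $\mathcal A$, condition (Q) gives $\|p(P_n)m\|_n\le C\|(I-P_n)^jG_n^2m\|_n$. Replace the $j+2$ factors by their population versions one at a time, starting from the right. By Lemma 3, the mean square error of doing so is at most $CV\le CN/n$. Lemma 2(ii) bounds the variance.

Off $\mathcal A$ we still have $K(0)/n\le f_n(X_i)\le K(0)$. Hence $\|p(P_n)\|\le\sqrt n$ and (2) is at most $Cn$. This contributes $O(n^{-2})$. □

Let $\mathcal U$ be the set of the $2d$ signed unit coordinate vectors. For $\eta\in\mathcal U$ with $k_\eta>\lambda$, and for $0<\tau<1$, define

$$
D_\eta(\xi):=k_{\xi-\eta}-k_\xi/k_\eta,\qquad S:=\{\xi:k_\xi>\tau^2\lambda\}.
$$

The set $S$ is finite and symmetric, and $D_\eta(\eta)=0$.

**Lemma 5** *There are $\tau_0,C_*>0$, depending only on $L$, with the following property. Let $\tau\le\tau_0$ and $k_\eta>\lambda$. Let $f=1+\psi\in\mathcal F_0$ satisfy $\|\psi\|_\infty\le4\tau$ and $\|\Pi e_\eta\|\le\delta$. Put*

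$$
y:=\sum_{\xi\in S}[\psi]_{\xi-\eta}\frac{D_\eta(\xi)}{k_\xi}\,e_\xi .
$$

*Then, for every $\theta\notin S$,*

$$
\Big|\,[\psi]_{\theta-\eta}D_\eta(\theta)-k_\theta\,[(\psi-K*\psi)\,y]_\theta\Big|\le C_*\big(\tau^2k_\theta\|y\|+\delta\big).\tag{6}
$$

*Proof:* In this proof $C$ depends only on $L$. Let $v:=e_\eta-Pe_\eta/k_\eta$. Then $f_Kv=e_\eta f_K-K*(fe_\eta)/k_\eta$. As $D_\eta(\eta)=0$, it follows that

$$
[f_Kv]_\xi=[\psi]_{\xi-\eta}D_\eta(\xi).
$$

Since $|1-t/k_\eta|\le1$ on $[0,\lambda]$, we have $\|\Pi v\|\le C\delta$. On the range of $I-\Pi$, the operator $P$ has an inverse of norm at most $C/\lambda$. Put $u:=P^{-1}(I-\Pi)v$ and $u':=P^{-1}u$. Then

$$
\|K*(fu)-f_Kv\|\le C\delta,\qquad f_Ku=K*(fu'),\qquad\|u'\|\le C\|u\|/\lambda .\tag{7}
$$

Write $\phi_S$ for the part of $\phi$ with frequencies in $S$. From (7),

$$
\|(fu)_S-y\|\le\frac{C\delta}{\tau^2\lambda},\qquad\|(f_Ku)_{S^c}\|\le C\tau^2\|u\|.\tag{8}
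$$

Both $f$ and $f_K$ are within $4\tau$ of 1, so (8) gives $\|u-y\|\le C\tau\|u\|+C\delta/(\tau^2\lambda)$. For small $\tau_0$ this implies

$$
\|u-y\|\le C\tau\|y\|+\frac{C\delta}{\tau^2\lambda}.\tag{9}
$$

Now take the coefficient at $\theta$ in the first relation of (7), and use $fu=f_Ku+(\psi-K*\psi)u$. The left side of (6) is then at most

$$
C\delta+k_\theta\|(f_Ku)_{S^c}\|+8\tau k_\theta\|u-y\| .
$$

Inserting (8) and (9), and using $k_\theta\le\tau^2\lambda$, gives (6). □

**Proof of Theorem 1:** We have $\rho_n(\beta)\le Cn^{-2/(2+d)}$. By Lemma 2 we may therefore assume that $N\le n/\log^2n$ and $V\le CR$. In particular, $1\le N_2\le CnR$.

Apply Lemma 4(i) to fixed multiples of $\cos(\eta\cdot x)$ and $\sin(\eta\cdot x)$. This gives

$$
\|\Pi e_\eta\|\le\delta:=C\sqrt R\qquad\text{for all }\eta\in\mathcal U,\ f\in\mathcal F_\alpha .
$$

We may assume $\delta<1$. Taking $f=1$ then shows that $k_\eta>\lambda$, so $S$ contains $\mathcal U$ and 0.

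Fix a constant $\tau\le\tau_0$ so small that $8\tau+C_*\tau^2\le1/3$, that $16C_*\tau\le1$, and that the densities used below belong to $\mathcal F_\alpha$. Lemma 4(i), with $f=1$ and $m=c|\xi|^{-s}\cos(\xi\cdot x)$, gives the first of the bounds

$$
R\ge c|\xi|^{-2s}\quad(\xi\notin S),\qquad\quad\#S\le\tau^{-4}N_2\le CnR .\tag{10}
$$

*Step 1: one ripple.* For an integer $W\ge1$, put $Q:=\{0,\dots,W\}^d$ and $\Delta:=C_*\delta W^\alpha/\tau$. Let $b\in Q$ and $\eta\in\mathcal U$ be such that $\theta:=b+\eta\notin S$. Then $b\ne0$. Apply Lemma 5 with $\psi=2\tau W^{-\alpha}\cos(b\cdot x)$.

If $b-\eta\notin S$, then $y=0$. Hence

$$
|k_b-k_{b+\eta}/k_\eta|\le\Delta\qquad\text{whenever } b+\eta,\ b-\eta\notin S .\tag{11}
$$

If $b-\eta\in S$, then $y$ has the single frequency $\eta-b$. Since $k_\theta<k_{b-\eta}$, we have $k_\theta\|y\|\le\tau W^{-\alpha}(k_b+k_\theta/k_\eta)$. So (6) gives $|k_b-k_\theta/k_\eta|\le\frac13(k_b+k_\theta/k_\eta)+\Delta$. In both cases,

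$$
k_b\le\frac{2k_{b+\eta}}{k_\eta}+2\Delta\quad\text{and}\quad\frac{k_{b+\eta}}{k_\eta}\le2k_b+2\Delta\qquad\text{whenever } b+\eta\notin S.\tag{12}
$$

*Step 2: counting frequencies.* Put $t:=\tau^2\lambda/\{8(d+1)\}$, and suppose that $W\Delta\le t$. Let $\xi-\eta,\xi,\xi+\eta\in Q$, with $k_{\xi-\eta}$ and $k_\xi$ at most $\tau^2\lambda/8$. Apply (12) to the pairs $(\xi+\eta,-\eta)$ and $(\xi-\eta,\eta)$ to get

$$
k_{\xi+\eta}\le2k_\xi/k_\eta+2\Delta\le4k_{\xi-\eta}+6\Delta<\tau^2\lambda .
$$

Thus (11) applies with $b=\xi$, and it gives $k_{\xi+\eta}\le k_\xi+\Delta$.

Consider a line of $Q$ parallel to an axis, and let $1\le i\le d$. If two adjacent points on it have $k\le it$, then induction in both directions gives $k\le(i+1)t$ on the whole line. So a line containing a point with $k>(i+1)t$ contains at least $W/2$ points with $k>it$.

Start from $k_0=1$ and apply this in the $d$ coordinate directions in turn. We find $(W/2)^d$ frequencies with $k>t$, so $N_2\ge cW^d$.

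Now take $W:=\lceil C(nR)^{1/d}\rceil$, with $C$ so large that this last inequality is impossible and $\#S\le W^d$. Then $W\Delta>t$. Also, $Q$ contains a point outside $S$, to which (10) applies. Hence

$$
R\ge c\lambda^2W^{-2a},\qquad R\ge cW^{-2s}.\tag{13}
$$

Since $W\le C(nR)^{1/d}$, solving for $R$ proves the theorem when $\alpha>0$.

*Step 3: two ripples.* Let $\alpha=0$. Then $\Delta$ does not depend on $W$, and the proof of (12) applies to every $b\in\mathbb Z^d$. Define

$$
\zeta:=\max_{\eta\in\mathcal U,\ \xi\in S}|D_\eta(\xi)|/k_\xi .
$$

For $\xi\in S$ and $\eta\in\mathcal U$,

$$
k_{\xi-\eta}\ge(1-\zeta)k_\xi,\qquad 1/k_\eta\le1+\zeta,\tag{14}
$$

where the second bound comes from $\xi=0$. As $S$ is finite, $\zeta>0$. We claim that

$$
\delta\ge c\lambda\min(1,\zeta).\tag{15}
$$

First we find $\eta\in\mathcal U$ and $\xi_*\in S\setminus\{0,\eta\}$ with $|D_\eta(\xi_*)|/k_{\xi_*}\ge\zeta/2$. Since $D_\eta(\eta)=0$, a maximizing pair will do unless its frequency is 0. In that case $\zeta=1/k_\eta-k_\eta\le2(1/k_\eta-1)$. We then take $\xi_*=-\eta$ if $k_{2\eta}\le k_\eta$, and $\xi_*=2\eta$ otherwise. Either choice gives $D_\eta(\xi_*)/k_{\xi_*}\le1-1/k_\eta$.

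Let $\theta_0$ minimize $\xi\cdot\xi_*$ over $\xi\in S$. Choose $\eta'\in\mathcal U$ with $\eta'\cdot\xi_*<0$, and put

$$
\theta:=\theta_0+\eta',\qquad b:=\theta-\xi_* .
$$

Because $|\eta\cdot\xi_*|\le|\xi_*|^2$, each of $\theta$, $b$ and $b\pm\eta$ has a smaller inner product with $\xi_*$ than $\theta_0$ has. So none of them lies in $S$. For $z\in\{\pm1,\pm i\}$, apply Lemma 5 with

$$
\psi=2\tau\cos\{(\xi_*-\eta)\cdot x\}+\tau\,(ze_b+\bar ze_{-b}).
$$

Since $\eta\pm b\notin S$, the function $y$ does not depend on $z$. It satisfies $\|y\|\le2\tau\zeta$ and $|[y]_{\xi_*}|\ge\tau\zeta/2$.

The expression inside the modulus in (6) is a linear combination of $1$, $z$ and $\bar z$. Multiplying by $\bar z$ and averaging over the four values isolates the coefficient of $z$. The first term contributes nothing to this coefficient, because $\xi_*\ne\eta$ means $\theta-\eta\ne b$. The second contributes $-k_\theta\tau(1-k_b)[y]_{\xi_*}$. Hence

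$$
\tfrac14\tau^2k_\theta\zeta\le C_*(2\tau^3k_\theta\zeta+\delta),
$$

and so $k_\theta\zeta\le C\delta$. On the other hand, (12) for the pair $(\theta_0,\eta')$, together with (14), gives

$$
\tau^2\lambda<k_{\theta_0}\le2(1+\zeta)k_\theta+2\Delta\le C\delta\,(1+1/\zeta).
$$

This proves (15).

If $\zeta\le1/2$, then by (14) a lattice step from a point of $S$ multiplies $k$ by at least $e^{-2\zeta}$. A point outside $S$ is reached from 0 in at most $dW$ steps, so $e^{-2\zeta dW}\le\tau^2\lambda$. For all values of $\zeta$, therefore, (15) gives

$$
\sqrt R\ge c\lambda\min\{1,\ W^{-1}\log(1/\lambda)\}.
$$

If $W<\log(1/\lambda)$, the second bound in (13) gives $\sqrt R\ge c\log^{-s}(1/\lambda)\ge c\lambda\log(1/\lambda)$. So in every case $R\ge c\lambda^2\log^2(1/\lambda)W^{-2}$. We use this in place of the first bound in (13) and solve for $R$ as before. □

**Proof of Theorem 2:** For the normal kernel, $k_\xi/\lambda=\exp\{(1-|\xi|^2/(2\omega^2))\log(1/\lambda)\}$ with $\log(1/\lambda)>1$. For the Matérn kernel, $k_\xi/\lambda\le(\omega/|\xi|)^{2r}$. In both cases $N\le C\omega^d\le n/\log^2n$. By Lemma 4(ii) and the choice of $\omega$, it suffices to prove

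$$
\|(I-P)^jG^2m\|\le C\{\omega^{-s}+\lambda\,\ell(\beta)\,\omega^{-a}\}.\tag{16}
$$

Let $(K+\lambda)^{-1}$ denote the Fourier multiplier $(k_\xi+\lambda)^{-1}$. If $F=(K+\lambda)^{-1}(f_K\phi)$, then $\phi=P(F/f)+\lambda F/f_K$. Since $\|GP\|\le C\lambda$,

$$
\|G\phi\|\le C\lambda\,\|(K+\lambda)^{-1}(f_K\phi)\|.\tag{17}
$$

Let $T_\Lambda$ be the multiplier $\varphi(\xi/\Lambda)$, where $\varphi$ is smooth and even, takes values in $[0,1]$, equals 1 for $|\xi|\le1/2$ and vanishes for $|\xi|\ge1$. The Jackson and Bernstein inequalities give, for multi-indices $\gamma$,

$$
\begin{aligned}
&\|\partial^\gamma T_\Lambda m\|_\infty\le C,\qquad\|\partial^\gamma(m-T_\Lambda m)\|_\infty\le C\Lambda^{|\gamma|-s}&&(|\gamma|\le s),\\
&\|\partial^\gamma T_\Lambda m\|_\infty\le C\Lambda^{|\gamma|-s}&&(|\gamma|>s),
\end{aligned}\tag{18}
$$

with $C$ independent of $\gamma$.

*The normal kernel.* Put $l:=\log(1/\lambda)=h^2\omega^2$ and $m_0:=T_{\omega/(2d)}m$, so that $\|m-m_0\|\le C\omega^{-s}$. Expanding the last factor of $k_{\xi-\xi'}=k_\xi k_{\xi'}e^{h^2\xi\cdot\xi'}$ gives the Gaussian integration by parts formula

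$$
[m_0f_K]_\xi=k_\xi\sum_\gamma\frac{(-ih^2\xi)^\gamma}{\gamma!}\,\big[f\,\partial^\gamma(K*m_0)\big]_\xi .
$$

Also $f_K(I-P)m_0=m_0f_K-K*(fm_0)$. By (17),

$$
\|G(I-P)m_0\|\le C\lambda\Big\{\|K*m_0-m_0\|+\sum_{q\ge1}\frac{(dh^2)^q}{q!}\,M_q\max_{|\gamma|=q}\|\partial^\gamma m_0\|\Big\},\tag{19}
$$

where $M_q:=\sup_\xi|\xi|^qk_\xi/(k_\xi+\lambda)$. For $|\xi|\ge2\omega$ we have $k_\xi/\lambda\le e^{-h^2|\xi|^2/4}$. Hence

$$
M_q\le(2\omega)^q+(2/h)^q\sqrt{q!}\,.
$$

The first term in the braces of (19) is at most $Ch\le Cl/\omega$. By (18), the terms with $q\le s$ total at most $C\{l/\omega+(l/\omega)^s\}$. Those with $q>s$ total at most

$$
C\omega^{-s}\sum_q\Big(\frac{l^q}{q!}+\frac{l^{q/2}}{\sqrt{q!}}\Big)\le C\omega^{-s}e^{l}=\frac{C\omega^{-s}}{\lambda},
$$

where we used $\sum_qx^q/\sqrt{q!}\le\sqrt2\,e^{x^2}$. Since $\lambda l^s\le C$ and $j=a=1$, this proves (16).

*The Matérn kernel.* Convolution with $K$ is the inverse of $\mathcal D:=(1-h^2\nabla^2)^r$, and $(h\omega)^{2r}=1/\lambda$. By (17) and Leibniz's rule, every trigonometric polynomial $\phi$ satisfies

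$$
\|G\phi\|\le C\lambda\|\mathcal D(f_K\phi)\|\le C\lambda\max_{|\gamma|\le2r}\|(h\partial)^\gamma\phi\|_\infty .
$$

Combining this with (18) and $2r>s$, we obtain

$$
\|Gm\|\le C(\lambda+\omega^{-s}),\qquad\|G(m-T_{1/h}m)\|\le C\omega^{-s}.
$$

For the first bound take $\phi=T_\omega m$, and for the second take $\phi=T_\omega m-T_{1/h}m$.

If $\lambda\le\omega^{-s}$, the first bound proves (16). Otherwise, the condition on $r$ gives

$$
h^{\min(a,2)}\le1/\omega,\tag{20}
$$

and by the second bound it remains to treat $m_0:=T_{1/h}m$.

Put $A:=\mathcal D(m_0f_K)-m_0f$, so that $(I-P)m_0=P(A/f)$. By Leibniz's rule, $A$ is a fixed linear combination of the products

$$
(h\partial)^\gamma m_0\cdot(h\partial)^{\gamma'}f_K,\qquad|\gamma|\ge1,\quad2\le|\gamma|+|\gamma'|\le2r .
$$

The Matérn (Bessel) kernel on $\mathbb R^d$ has integrable derivatives of all orders below $2r$, and these decay exponentially (Aronszajn and Smith, 1961). Those of positive order integrate to zero, so $\|(h\partial)^{\gamma'}f_K\|_\infty\le Ch^{\min(\alpha,1)}$ for $0<|\gamma'|<2r$. If $\alpha>1$, the same function has $C^{\alpha-1}$ norm at most $Ch$, as we see by moving one derivative onto $f$. Treating $|\gamma|=1$ and $|\gamma|\ge2$ separately, and using $s\ge a$, we get

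$$
\|A\|_\infty\le Ch^{\min(a,2)},\qquad\text{and}\qquad\|A\|_{C^{\alpha-1}}\le Ch^2\ \text{ if }\alpha>1.\tag{21}
$$

Write $\phi_{>\Lambda}$ for the part of $\phi$ with frequencies $|\xi|>\Lambda$. The frequencies of $m_0$ are at most $1/h$, and $|\gamma'|\le2r-1$. Hence, for $\Lambda\ge2/h$,

$$
\|A_{>\Lambda}\|\le Ch\,(h\Lambda)^{-1}\|f_{>\Lambda/2}\|\le C\Lambda^{-a}.
$$

The function $g:=f_K/f$ is bounded in $C^\alpha$. Writing $g=T_\Lambda g+(g-T_\Lambda g)$ and using (20) and (21), we find

$$
\|(Ag)_{>2\Lambda}\|\le C(\Lambda^{-a}+\omega^{-1}\Lambda^{-\alpha}),\qquad\Lambda\ge2/h.\tag{22}
$$

Split $Ag=A_0+A_1$ with $A_0:=T_{8/h}(Ag)$. Then

$$
A/f=Pz+A_1/f_K,\qquad z:=\mathcal DA_0/f .
$$

The frequencies of $A_1$ exceed $4/h$, and there $\lambda/(k_\xi+\lambda)\le C\min\{1,(|\xi|/\omega)^{2r}\}$. Sum (22) over dyadic shells, using $2r>a$ and $\alpha>0$. By (17), this gives

$$
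\|G(A_1/f_K)\|\le C\omega^{-a}.\tag{23}
$$

Next we show that

$$
\|(I-P)^{j-1}z\|\le Ch^a.\tag{24}
$$

The operator $\mathcal DT_{8/h}$ is convolution with a function of bounded $L^1$ norm, so $z$ obeys the bounds (21). For $\alpha\le1$ this is (24).

For $\alpha>1$, Taylor's formula shows that $\phi\mapsto\phi-K*\phi$ maps $C^t$ to $C^{t-2}$ with norm at most $Ch^2$ if $t>2$. It maps $C^t$ to $C^0$ with norm at most $Ch^t$ if $0<t\le2$. For $t\le\alpha$, the same two bounds hold for $I-P$, because

$$
f_K(I-P)\phi=\{f\phi-K*(f\phi)\}-\phi\,(f-K*f).
$$

Applying them $j-1$ times, starting from $t=\alpha-1$, gives (24).

Finally,

$$
(I-P)^jG^2m_0=(I-P)^{j-1}(GP)\,G(A_1/f_K)+(GP)^2(I-P)^{j-1}z .
$$

By (23) and (24), its norm is at most $C(\lambda\omega^{-a}+\lambda^2h^a)$. Since $\lambda h^a\le\omega^{-a}$, we obtain (16). □

**Proof of Corollary 1:** The quantity $\rho_n(\beta)$ has order $n^{-2s/(2s+d)}$ exactly when $\beta/\ell(\beta)\ge cn^{(s-a)/(2s+d)}$, that is, when $\beta\ge cB_n$. Theorems 1 and 2 now give the statement for unit steps.

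Under (S), we have $|p|\le1$ on $[0,1]$. Markov's inequality for polynomials gives $\beta=|p'(0)|\le2B^2$, which proves the second lower bound.

For the converse, take an odd $M\ge3$. Use $j$ unit steps, and use each of the steps $\sin^{-2}(\pi i/M)$, $1\le i\le(M-1)/2$, four times. Then $B=j+2(M-1)$ and $\beta=j+2(M^2-1)/3\asymp B^2$. With $t=\sin^2x$,

$$
p(t)=(1-t)^j\Big(\frac{\sin Mx}{M\sin x}\Big)^4\le(1-t)^j\min\{1,(M^2t)^{-2}\}.
$$

This gives (Q), with $C_0$ independent of $M$. The polynomial decreases up to its first zero $\sin^2(\pi/M)\ge4/M^2$, and lies in $[0,1/16]$ from there to 1. Also $p(1/\beta)\le1/e$. So (S) holds and Theorem 2 applies. □

**Proof of Theorem 3:** We use the notation of the proof of Theorem 1, and put $\omega_n:=n^{1/(2s+d)}$. Rate optimality gives $\delta\le C\omega_n^{-s}$. By Theorem 1 we have $\beta\ge n^c$, and we may assume $\beta\le n^2$, since otherwise both claims hold. For either kernel $S=\{|\xi|<\varrho\}$, where $\varrho$ is the radius at which the formula for $k_\xi$ equals $\tau^2\lambda$. By (10), $\varrho\asymp\omega_n$. Let $\eta$ be the first coordinate vector.

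For the normal kernel, $h^2\varrho\asymp(\log n)/\omega_n\to0$. With $b:=(\lceil\varrho\rceil+1)\eta$, we therefore have $k_{b-\eta}-k_{b+\eta}\asymp\lambda(\log n)/\omega_n$. Apply (11) with $\eta$ and with $-\eta$, taking $W=\lceil\varrho\rceil+1$. It bounds this difference by $2\Delta\le C\omega_n^{\alpha-s}$. Hence $\beta\ge c\,\omega_n^{s-a}\log n$.

For the Matérn kernel, $h\asymp\beta^{1/(2r)}/\omega_n$. The frequency $\xi:=\lfloor1/h\rfloor\eta$ lies in $S$, and $k_{\xi+\eta}/k_\xi\le1-\min(1,h)/5$. By (14) and (15), $\beta\ge c\,\omega_n^s\min(1,h)$. If $h\le1$, this is the claim. If $h>1$, it gives $\beta^{1-1/(2r)}\ge c\,\omega_n^{s-s/(2r)}\ge c\,\omega_n^{s-1}$. □
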